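# The Cost of Learning Above the Contamination Floor in Heavy-Tailed Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial $K$-armed bandits whose losses have $(1+v)$-th moments at most $u^{1+v}$, with $v\in(0,1]$, and whose feedback is Huber-contaminated at level $\alpha$. Contamination imposes an explicit regret floor that is linear in the horizon $T$. We ask how much a learner must pay on top of this floor. Existing bounds contain a term of order $T^{1/(1+v)}$, which worsens as the tails get heavier. We show that the true remainder behaves quite differently. When the variance may be infinite ($v<1$), it is *bounded in $T$*, even against an adaptive adversary. For small $\alpha$ and large $T$ it equals $\Theta(uK^2\alpha^{-1/(1+v)}\log(K/\alpha))$. At finite variance ($v=1$), it becomes $\Theta(uK^2\alpha^{-1/2}\log T)$ against an adaptive adversary, but stays bounded against an oblivious one. For high-probability guarantees, the remainder is of order $\sqrt T$ for every $v$. One algorithm attains all of these bounds.

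## 1 Introduction

In the adversarial multi-armed bandits (MAB) problem, an algorithm repeatedly plays one of $K$ actions, sees only the loss of that action, and competes with the best fixed action. Suppose the losses are only known to have $(1+v)$-th moments at most $u^{1+v}$. The minimax regret over $T$ rounds is then of order $uK^{\frac{v}{1+v}}T^{\frac1{1+v}}$ (Bubeck et al., 2013; Cheng et al., 2024; Zhao et al., 2025).

Cheng et al. (2024) extended this problem to Huber contamination, where each observation is replaced by an arbitrary value with probability $\alpha$. Their Theorems 3 and 4 show that the minimax regret is

$$\widetilde\Theta\Big(u\alpha^{\frac v{1+v}}T+uK^{\frac v{1+v}}T^{\frac1{1+v}}\Big).\tag{1}$$

It is tempting to read the first term as the cost of contamination and the second as the cost of learning. However, once $T\gg K/\alpha$, the second term disappears into the unspecified constant of the first. Eq. (1) therefore says nothing about learning over long horizons. This leads to our question: *After the unavoidable linear regret is subtracted exactly, how much does it cost to learn against an adversary?*

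Let

$$\beta=\frac{\alpha}{1-\alpha},\qquad M=\beta^{-\frac1{1+v}},\qquad b=\beta M=\beta^{\frac v{1+v}},\qquad \rho=2b\Big(1-\frac1K\Big).$$

A standard indistinguishability argument forces regret $u\rho T$. We call the minimax regret in excess of $u\rho T$ the *remainder*. Our contributions are as follows.

- For $v<1$, the remainder is bounded in $T$, even against an adaptive adversary. We determine its dependence on $K$ and $\alpha$ in that regime. It is quadratic in $K$, which Eq. (1) does not suggest.
- Finite variance is a threshold. At $v=1$, the remainder grows like $\log T$ against adaptive adversaries and stays bounded against oblivious ones. In the oblivious model of Cheng et al. (2024), the minimax regret is thus $u\rho T+O(1)$ for every $v\in(0,1]$.
- The high-probability remainder is of order $\sqrt T$, again with matching dependence on $K$ and $\alpha$. Unlike in the uncontaminated problem, the expected bounds cannot be recovered from high-probability ones.
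- On the technical side, we clip the feedback to a window whose *center moves with the state of the algorithm*. This exploits the fact that the adversary cannot spend its moment budget both on hiding the best action and on reacting to the learner.

Table 1 summarizes the results, and Appendix A discusses related work.

**Table 1:** The remainder divided by $u$, for small $\alpha$, small $\zeta$ and large $T$, up to factors depending only on $v$.

| Guarantee | Adversary | Tails | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|:-:|:-:|:-:|:-:|:-:|
| Expectation | Adaptive | $v<1$ | $K^2M\log(K/\beta)$ | matching |
| Expectation | Adaptive | $v=1$ | $K^2M\log T$ | matching |
| Expectation | Oblivious | $v\le1$ | $K^2M\log(K/\beta)$ | $KM$ |
| Probability $1-\zeta$ | Either | $v\le 1$ | $\sqrt{bMKT\log(1/\zeta)}$ | matching |

## 2 Problem Setup

The algorithm knows $K\ge2$, $T$, $u>0$, $v\in(0,1]$ and $\alpha\in(0,1/2)$. Each round $t=1,\dots,T$ proceeds as follows.

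1. For each action $i\in[K]$, the adversary chooses a loss distribution $P_{t,i}$ with mean $\mu_{t,i}$ and an arbitrary contaminating distribution $Q_{t,i}$.
2. The algorithm draws $a_t$ from a distribution $w_t$ determined by the history $(a_s,Y_s)_{s<t}$.
3. It observes $Y_t\sim(1-\alpha)P_{t,a_t}+\alpha Q_{t,a_t}$.

**Assumption 1.** For all $t$ and $i$, $\mathbb E_{\ell\sim P_{t,i}}|\ell|^{1+v}\le u^{1+v}$.

We distinguish two regimes.

- **Oblivious regime:** All distributions are fixed before round 1. Such an instance is *stochastic* if they do not depend on $t$.
- **Adaptive regime:** The distributions of round $t$ may depend on $(a_s,Y_s)_{s<t}$.

Let $R_T(i)=\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,i})$ and $R_T=\max_iR_T(i)$. The remainder is

$$\mathcal E_T=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}\ \max_i\mathbb E[R_T(i)]-u\rho T.$$

We write $\mathcal E^{\rm ob}_T$ or $\mathcal E_T^{\rm ad}$ according to the regime. In the oblivious regime, $\max_i\mathbb E[R_T(i)]=\mathbb E[R_T]$, which is the quantity studied by Cheng et al. (2024).

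**Additional Notations.** We put $p=1+v$ and $p'=(1+v)/v$. The probability simplex is $\mathcal S$, its center is $\pi=(1/K,\dots,1/K)$, and $\|\cdot\|$ is the Euclidean norm. The number of rounds left is $n_t=T-t+1$. We write $\mathbb E_t$ for expectation given the history before round $t$. By rescaling, we take $u=1$ outside theorem statements, so $|\mu_{t,i}|\le1$.

## 3 A Bounded Remainder in the Adversarial Regime

We first explain the ideas informally (Section 3.1), and then give the algorithm and its guarantee (Section 3.2).

### 3.1 Technical Challenges and Insights

Suitably clipped feedback estimates each mean with bias at most $b$. Hence the true regret against action $i$ in round $t$ exceeds the estimated regret by at most

$$2b(1-w_{t,i})=\rho-2b(w_{t,i}-1/K).$$

The last term is a refund for playing $i$ more often than uniformly. A bounded remainder requires this refund to cancel the whole estimated regret, which ordinarily grows like $\sqrt T$.

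Follow-the-Regularized-Leader (FTRL) collects the refund if its learning rate *increases* like $1/n_t$. Its weights then fluctuate by about $n_t^{-1/2}$, and the usual analysis charges the square of this fluctuation. The result is $\sum_n1/n\approx\log T$.

To remove the logarithm, consider how an adversary exploits an imbalance $\delta$ in the weights. Moving a mean by $\tau$ gains about $\delta\tau$. It also consumes about $|\tau|^{p}$ of the moment budget, which the adversary needs in order to hide the best action. The net gain is of order at most $|\delta|^{p'}$, and

$$\sum_n n^{-p'/2}<\infty\iff v<1.$$

The algorithm turns this accounting into an observable inequality by shifting its clipping window.

### 3.2 Algorithm Overview and Regret Guarantee

**Shifted Clipping.** Let $c=M/p'$. For $|\delta|\le1/2$, let $h_\delta(y)$ be the projection of $y$ onto $[-(1-\delta)c,\ (1+\delta)c]$, and define

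$$f_\delta(y)=\frac{h_\delta(y)}{1-\alpha}+\delta b\Big(\frac1p-\frac1{p'}\Big),\qquad \varepsilon(\delta)=M|2\delta|^{p'}.$$

**A Shrinking Regularizer.** Set

$$\gamma=\frac b{512K^2},\qquad H=10^4KM,\qquad \theta=\frac{\mathbb I\{v<1\}}{8K}\Big(\frac\beta{16K}\Big)^v,\qquad\lambda=\frac{b\theta}2.$$

For $q\in\mathcal S$, write $\bar q=(1-\gamma)q+\gamma\pi$. The regularizer is

$$\psi_t(q)=n_t\,\phi(q-\pi)+B(q),\qquad \phi(x)=b\|x\|^2+\lambda\|x\|^p,\qquad B(q)=H\sum_j\log\frac1{K\bar q_j}.$$

> **Algorithm 1** FTRL with shifted clipping
>
> For $t=1,\dots,T$:
>
> 1. Compute $q_t=\operatorname{argmin}_{q\in\mathcal S}\big\{\langle q,\sum_{s<t}\widehat\ell_s\rangle+\psi_t(q)\big\}$ and $x_t=q_t-\pi$.
> 2. If $\|x_t\|\le\frac1{4K}$ (a *near* round), set
> $$w_t=z_t=q_t+\theta\|x_t\|^{v-1}x_t,\qquad \delta_{t,j}=\frac{z_{t,j}-q_{t,j}}{z_{t,j}+q_{t,j}-2z_{t,j}q_{t,j}},$$
> with $z_t=q_t$ when $x_t=0$.
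> 3. Otherwise (a *far* round), set $z_t=q_t$, $w_t=\bar q_t$ and $\delta_{t,j}=0$.
> 4. Play $a_t\sim w_t$, observe $Y_t$, and set $\widehat m_{t,j}=f_{\delta_{t,j}}(Y_t)\,\mathbb I\{a_t=j\}/w_{t,j}$.
> 5. Set $\widehat\ell_{t,j}=z_{t,j}U_{t,j}+(1-z_{t,j})L_{t,j}$, where
> $$U_{t,j}=\frac{\widehat m_{t,j}+b+\varepsilon(\delta_{t,j})}{1+\delta_{t,j}},\qquad L_{t,j}=\frac{\widehat m_{t,j}-b-\varepsilon(\delta_{t,j})}{1-\delta_{t,j}}.$$

Define $\Lambda_T=\log(K/\beta)$ if $v<1$, and $\Lambda_T=\log(KT/\beta)$ if $v=1$. The following guarantee is proved in Appendix B.

**Theorem 1.** *There are an absolute constant $C$ and a constant $C_v$ depending only on $v$ such that Algorithm 1 satisfies the following for all $K$, $T$ and $\alpha\in(0,1/2)$.*

*(a) In the adaptive regime, $\max_i\mathbb E[R_T(i)]\le u\rho T+C_v\,uK^2M\Lambda_T$.*

*(b) In the oblivious regime, $\mathbb E[R_T]\le u\rho T+C_v\,uK^2M\log(K/\beta)$ for every $v\in(0,1]$.*

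*(c) In the adaptive regime, for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$R_T\le u\rho T+Cu\sqrt{bMKT\log(K/\zeta)}+u(K/\beta)^{C}\log(KT/\zeta).$$

*Remark 1.* This is consistent with the lower bound in Eq. (1). Up to constants, that bound asserts only the larger of its two terms.

## 4 Lower Bounds on the Remainder

We state the lower bounds and then outline the main construction. The proofs are in Appendix C.

**Theorem 2.** *For all parameters, $\mathcal E^{\rm ad}_T\ge\mathcal E^{\rm ob}_T\ge0$. Moreover, for each $v$ there are $\alpha_v,c_v>0$ such that the following hold whenever $\alpha\le\alpha_v$ and $T\ge(K/\beta)^4$.*

*(a) $\mathcal E_T^{\rm ad}\ge c_v\,uK^2M\Lambda_T$.*

*(b) $\mathcal E_T^{\rm ob}\ge c_v\,uKM$.*

*(c) If $e^{-\beta T/K}\le\zeta\le K^{-4}$, then every algorithm has a stochastic instance on which, with probability at least $\zeta$,*

$$R_T\ge u\rho T+c_v\,u\sqrt{bMKT\log(1/\zeta)}.$$

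### 4.1 Analysis Sketch

**Step 1: Trading secrecy for a larger gap.** The adversary hides one good action. A gap of $2b$ can be made invisible. A gap of $2b+\Theta(bs)$ leaks information at rate $\alpha s^2$ per pull.

**Step 2: Keeping the learner indifferent.** The adversary tracks the learner's posterior and shifts the losses so that all actions have the same posterior mean. These shifts consume moment budget.

**Step 3: Scheduling the leak.** Taking $s$ of order $K^2/(\beta n_t)$ earns order $K^2M/n_t$ in round $t$. For $v=1$, the shifts are affordable throughout. For $v<1$, we use them only in a final window whose length does not depend on $T$.

## 5 Conclusion

Above the contamination floor, the expected cost of learning in heavy-tailed adversarial bandits is finite. The one exception is an adaptive adversary at finite variance, where the cost is logarithmic.

Our oblivious bounds are tight in $T$ but differ by a factor $K\log(K/\beta)$, and we do not know the right power of $K$. Algorithm 1 also uses the horizon and is designed for the worst case. It would be interesting to know whether a bounded remainder is compatible with an unknown horizon, or with logarithmic regret on well-separated stochastic instances.

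## A Related Work

**Heavy-tailed and Contaminated Bandits.** Huang et al. (2022) studied adversarial heavy-tailed MAB under a sign condition on the best action. Cheng et al. (2024) removed the condition using a log-barrier, and Zhao et al. (2025) removed the resulting logarithmic factors. For stochastic bandits with Huber contamination, see Wu et al. (2023) and Agrawal et al. (2024). Di & Gu (2026) treat adversarial linear bandits with a corruption budget. The worst-case bounds in these works hold up to multiplicative factors, so they do not determine the remainder.

**The Floor.** Clipping and indistinguishable pairs are classical in robust statistics (Huber, 1964; Chen et al., 2018). Randomizing between indistinguishable actions is familiar from treatment choice under partial identification (Manski, 2007). In a one-shot problem of that kind, Stoye (2012) showed that sampling noise can leave the minimax regret unchanged. We regard the lower bound $u\rho T$ as standard. Our contribution concerns the remainder when the losses change adversarially.

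**Games with Linear Regret.** Rustichini (1999) and Lattimore (2022) handle uninformative feedback by weakening the benchmark, whereas we keep the best action as the benchmark. Closer to our question is the error term in repeated games with incomplete information (Aumann & Maschler, 1995). Zamir (1971) gave finite games whose cumulative error terms have orders $1$, $\log T$ and $\sqrt T$. Our adaptive lower bound borrows the posterior-martingale method of that literature.

**Algorithmic Tools.** Lemma 2 is a strengthened form of the approachability condition of Blackwell (1956). Gaining from increasing learning rates goes back to Bubeck et al. (2017), Agarwal et al. (2017) and Lee et al. (2020), although our schedule is deterministic. Our use of a log-barrier to handle negative heavy-tailed losses follows Cheng et al. (2024).

## B Omitted Details in Section 3

In this appendix, $\mathsf C\ge1$ denotes a quantity bounded by an absolute power of $K/\beta$. Its value may change from line to line. Let $J_t$ be the indicator that round $t$ is far.

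### B.1 Bias of Shifted Clipping

**Lemma 1.** *Let $P$ satisfy Assumption 1 and have mean $\mu$. Let $Y\sim(1-\alpha)P+\alpha Q$, $|\delta|\le1/2$ and $m=\mathbb Ef_\delta(Y)$. Then*

$$\frac{m-b-\varepsilon(\delta)}{1-\delta}\le\mu\le\frac{m+b+\varepsilon(\delta)}{1+\delta},\qquad |f_\delta|\le2M,\qquad\mathbb Ef_\delta(Y)^2\le9bM.$$

*If $v=1$ and $\delta=0$, then also $|\mu-m|\le b-bm^2/16$.*

*Proof.* Let $A=1+\delta$. Since $b^{1-p'}=M$, Young's inequality gives, for $a\ge0$,

$$a|y|-\tfrac{Ab}p|y|^p\le c\,a^{p'}A^{1-p'}.$$

Applying this with $a=A$ and with $a=|\delta|$, we get

$$Ay-\tfrac{Ab}p|y|^p\le\min\{Ac,\ y+\varepsilon(\delta)\}\le h_\delta(y)+\varepsilon(\delta).$$

Integrating under $P$ gives $A\mu\le\mathbb E_Ph_\delta+Ab/p+\varepsilon(\delta)$. Moreover,

$$\mathbb E_Ph_\delta=\frac{\mathbb Eh_\delta(Y)}{1-\alpha}-\beta\,\mathbb E_Qh_\delta\le\frac{\mathbb Eh_\delta(Y)}{1-\alpha}+\frac{(1-\delta)b}{p'}.$$

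Together these yield $A\mu\le m+b+\varepsilon(\delta)$. The lower bound on $\mu$ follows from the symmetry $f_{-\delta}(-y)=-f_\delta(y)$.

Next, $|h_\delta|\le3M/4$ and $b\le1\le M$, so $|f_\delta|\le2M$. We have $\mathbb E_Ph_\delta^2\le M^{2-p}=bM$ and $\beta\,\mathbb E_Qh_\delta^2\le bM$. Hence $\mathbb Eh_\delta(Y)^2/(1-\alpha)^2\le4bM$, and the second-moment bound follows from the triangle inequality in $L^2$.

Finally, let $v=1$ and $\delta=0$, so that $c=1/(2b)$. For $A=1+a$ with $|a|\le1/3$,

$$Ay-\tfrac12A^2by^2\le\min\{c,\ y+2a^2/b\}\le h_0(y)+2a^2/b.$$

Integrating and using $\mathbb E_Ph_0\le m+b/2$ gives $A(\mu-b)\le m+3a^2/b$. Since $|m|\le1+b\le2$, we may take $a=bm/6$. This gives $\mu-b-m\le-bm^2/(12A)\le-bm^2/16$. The other sign is symmetric. ∎

### B.2 The One-Round Inequality

Define the estimated excess regret against action $i$ by

$$g_{t,i}=\sum_{j\ne i}z_{t,j}(U_{t,j}-L_{t,i})-\rho+2\gamma J_t=\langle z_t,U_t\rangle-\widehat\ell_{t,i}-\rho+2\gamma J_t.$$

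Note that all coordinates of $g_t+\widehat\ell_t$ are equal.

**Lemma 2.** *In every round, $w_t\in\mathcal S$ and $|\delta_{t,j}|\le1/2$. Furthermore:*

*(i) $\mathbb E_tg_{t,i}\ge\langle w_t,\mu_t\rangle-\mu_{t,i}-\rho$.*

*(ii) $\langle q_t,g_t\rangle+\phi(x_t)\le-\frac b4\|x_t\|^2-\lambda\|x_t\|^p$.*

*(iii) $|\widehat\ell_{t,j}|\le24M/\bar q_{t,j}$ and $\mathbb E_t\widehat\ell_{t,j}^{\,2}\le300bM/\bar q_{t,j}$.*

*Proof.* We drop the index $t$. Put $\sigma_j=z_j(1-q_j)+q_j(1-z_j)$.

In a near round, $z_j,q_j\in[\frac1{2K},\frac3{2K}]$, so $w\in\mathcal S$ and $\sigma_j\ge\frac1{4K}$. Therefore $|\delta_j|\le4K\theta\|x\|^v\le1/2$, and the choice of $\theta$ gives

$$\varepsilon(\delta_j)\le M(8K\theta)^{p'}\|x\|^p=\lambda\|x\|^p.\tag{2}$$

(i) By Lemma 1, $\mathbb E_tU_j\ge\mu_j\ge\mathbb E_tL_j$. Also $\langle w-z,\mu\rangle\le2\gamma J$. The claim follows from the first expression for $g_i$.

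(ii) In both kinds of round,

$$z_j(1-q_j)=\tfrac12\sigma_j(1+\delta_j),\qquad q_j(1-z_j)=\tfrac12\sigma_j(1-\delta_j).$$

So the feedback cancels exactly:

$$\sum_iq_i\sum_{j\ne i}z_j(U_j-L_i)=\sum_j\big[z_j(1-q_j)U_j-q_j(1-z_j)L_j\big]=\sum_j\sigma_j\big(b+\varepsilon(\delta_j)\big).\tag{3}$$

Here $\sum_j\sigma_j=2-2\langle z,q\rangle\le2$.

In a near round, $\langle z,q\rangle=1/K+\|x\|^2+\theta\|x\|^p$. Eqs. (2) and (3) give $\langle q,g\rangle\le-2b\|x\|^2-2\lambda\|x\|^p$, which suffices.

In a far round, Eq. (3) gives $\langle q,g\rangle=-2b\|x\|^2+2\gamma$. Since $\frac1{4K}<\|x\|\le1$, we have $2\gamma\le\frac b4\|x\|^2$ and $2\lambda\|x\|^p\le\frac b2\|x\|^2$. This again suffices.

(iii) Since $\varepsilon(\delta_j)\le b$, each of $|U_j|$, $|L_j|$ and $|\widehat\ell_j|$ is at most $2|\widehat m_j|+4b$. Lemma 1 then gives $|\widehat\ell_j|\le8M/w_j$ and $\mathbb E_t\widehat\ell_j^{\,2}\le100bM/w_j$. Finally, $w_j\ge\bar q_j/3$. ∎

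In particular, $\|\widehat\ell_t\|\le G:=24K^2M/\gamma$.

### B.3 Bounding the FTRL Terms

Let $D_{\psi_t}$ be the Bregman divergence of $\psi_t$, and define

$$\mathrm{Stab}_t=\max_{q\in\mathcal S}\big\{\langle q_t-q,\widehat\ell_t\rangle-D_{\psi_t}(q,q_t)\big\},\qquad X_t=\mathrm{Stab}_t+\langle q_t,g_t\rangle+\phi(x_t).$$

**Lemma 3.** *For every action $i$ and every realization,*

$$\sum_{t=1}^Tg_{t,i}\le2+HK\log\frac1\gamma+\sum_{t=1}^TX_t.\tag{4}$$

*Furthermore:*

*(i) $\mathbb E_tX_t\le150K^2M/n_t$.*

*(ii) $X_t\le G^2/(4bn_t)-\gamma J_t$.*

*(iii) If $v<1$ and $n_t\ge N:=G^2/(\lambda^2v)$, then $X_t\le G(N/n_t)^{p'/2}$.*

*Proof.* For $t\le T+1$, let

$$\Phi_t=\max_{q\in\mathcal S}\Big\{\Big\langle q,\sum_{s<t}g_s\Big\rangle-\psi_t(q)\Big\}.$$

The maximizer is $q_t$, where $q_{T+1}$ is defined by the same rule with $n_{T+1}=0$. By first-order optimality, the objective at any $q$ is at most $\Phi_t-D_{\psi_t}(q,q_t)$. Applying this at $q_{t+1}$ gives

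$$\Phi_{t+1}\le\Phi_t-D_{\psi_t}(q_{t+1},q_t)+\langle q_{t+1},g_t\rangle+\phi(x_{t+1})\le\Phi_t+X_t+\phi(x_{t+1})-\phi(x_t).$$

On the simplex, $0\le B\le HK\log(1/\gamma)$ and $0\le\phi\le2$. Hence $\Phi_1=0$ and $\Phi_{T+1}\ge\sum_tg_{t,i}-HK\log(1/\gamma)$. Summing over $t$ proves Eq. (4).

(i) With $d=q-q_t$ and $r_j=(1-\gamma)d_j/\bar q_{t,j}$,

$$D_{\psi_t}(q,q_t)\ge\sum_j\big[bn_td_j^2+H\big(r_j-\log(1+r_j)\big)\big].$$

We maximize each coordinate's contribution to $\mathrm{Stab}_t$ separately.

If $\bar q_{t,j}\ge\frac1{2K}$, we keep only the quadratic term. The contribution is at most $\widehat\ell_{t,j}^{\,2}/(4bn_t)$, whose conditional mean is at most $150KM/n_t$.

Otherwise $|x_{t,j}|\ge\frac1{2K}$, and we keep only the barrier term. Put $y=\bar q_{t,j}\widehat\ell_{t,j}/((1-\gamma)H)$, so that $|y|\le1/2$. The contribution is at most $H(y-\log(1+y))\le Hy^2$. Its conditional mean is at most $600bM/(KH)\le\frac b4x_{t,j}^2$, which is cancelled by Lemma 2(ii).

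(ii) The quadratic term gives $\mathrm{Stab}_t\le G^2/(4bn_t)$. Combine this with Lemma 2(ii) and $\frac b4\|x_t\|^2\ge\gamma J_t$.

(iii) Write $n=n_t$, $r=\|x_t\|$ and now $d=\|q-q_t\|$. Away from the origin, the Hessian of $\|x\|^p$ is at least $v\|x\|^{v-1}I$. Its gradient is absolutely continuous along segments, so Taylor's formula gives

$$D_{\psi_t}(q,q_t)\ge\tfrac12n\lambda v\,d^2(r+d)^{v-1}\ge\tfrac14n\lambda v\,d^2\max\{r,d\}^{v-1}.$$

By Lemma 2(ii), it suffices to bound $Gd-D_{\psi_t}(q,q_t)-\lambda r^p$ for $d>0$.

If $d\le r$, maximizing the quadratic in $d$ bounds this expression by

$$\lambda r^{1-v}\big(N/n-r^{2v}\big)\le\lambda(N/n)^{p'/2}.$$

If $d>r$, the expression is positive only when $d^v\le4G/(n\lambda v)\le N/n$. It is then at most $G(N/n)^{1/v}$.

The claim follows because $\lambda\le G$, $N/n\le1$ and $1/v\ge p'/2$. ∎

### B.4 Proof of Theorem 1(a) and (c)

**Part (a).** Lemma 2(i) and Eq. (4) give

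$$\mathbb E[R_T(i)]-\rho T\le O\big(K^2M\log(K/\beta)\big)+\sum_t\mathbb EX_t.$$

For $v=1$, Lemma 3(i) bounds the sum by $150K^2M(1+\log T)$.

For $v<1$, we have $p'/2>1$. Let $n_*\ge N$ be the least integer with $\sum_{n>n_*}G(N/n)^{p'/2}\le1$. Since $G\le\mathsf C$ and $N\le\mathsf C/v$, we have $\log n_*=O_v(\log(K/\beta))$. We use Lemma 3(iii) when $n_t>n_*$ and Lemma 3(i) otherwise. This bounds the sum by $1+150K^2M(1+\log n_*)$. It also proves part (b) for $v<1$.

**Part (c).** Fix $i$ and let $\Xi_t=\mu_{t,a_t}-\mu_{t,i}-\rho-g_{t,i}$. Then $\mathbb E_t\Xi_t\le0$ and $|\Xi_t|\le\mathsf C$.

In a near round, $|\langle z_t,U_t\rangle|\le2|f_{\delta_{t,a_t}}(Y_t)|+4b$ and $\bar q_{t,i}\ge\frac1{2K}$. Since $bM\ge1$, Lemmas 1 and 2 give

$$\mathbb E_t\Xi_t^2\le O(KbM)+\mathsf CJ_t$$

in every round.

For $0<\eta\le\gamma/\mathsf C$, the inequality $e^y\le1+y+y^2$ for $y\le1$ shows that $\exp(\eta\sum_t\Xi_t-\eta^2\sum_t\mathbb E_t\Xi_t^2)$ has mean at most 1. So, with probability at least $1-\zeta/K$,

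$$\sum_t\Xi_t\le O(\eta KbMT)+\gamma\sum_tJ_t+\frac{\log(K/\zeta)}\eta.$$

Eq. (4) and Lemma 3(ii) give $\sum_tg_{t,i}\le\mathsf C\log(2T)-\gamma\sum_tJ_t$. We add the two bounds, optimize over $\eta\le\gamma/\mathsf C$, and take a union bound over $i$. ∎

### B.5 Proof of Theorem 1(b) for $v=1$

Here $\theta=0$ and all shifts vanish. The adversary is oblivious, so $m_t=\mathbb E_t\widehat m_t$ is deterministic. Let $\Pi$ be the orthogonal projection onto vectors with coordinate sum zero, and let $\xi_t=\Pi(\widehat m_t-m_t)$. By the definition of $\widehat\ell_t$ and Eq. (3),

$$\Pi\widehat\ell_t=\xi_t+\Pi m_t+2bx_t,\qquad X_t=\mathrm{Stab}_t-b\|x_t\|^2+2\gamma J_t.$$

The last claim of Lemma 1 strengthens Lemma 2(i) by an additive $\frac b{32K}\|m_t\|^2$ in near rounds.

Let the integer $n_*$ be a sufficiently large absolute power of $K/\beta$, rounded up. By Lemma 3(i), the last $n_*$ rounds contribute $O(K^2M\log n_*)$ to the expectation of Eq. (4). From now on, unlabelled sums range over $t\le T-n_*$. It suffices to prove

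$$\Sigma:=\sum\mathbb E\Big[X_t-\frac b{32K}\|m_t\|^2(1-J_t)\Big]\le9K^2M+1.$$

**Step 1: Isolating the noise in the iterates.** The FTRL objective is $2bn_t$-strongly convex, and it changes by a $\mathsf C$-Lipschitz function in each round. Hence $\|x_{t+1}-x_t\|\le\mathsf C/n_t$.

In a near round with $n_t>n_*$, both $q_t$ and $q_{t+1}$ therefore lie in the relative interior of $\mathcal S$. Subtracting their optimality conditions gives

$$2b(n_t-1)(x_{t+1}-x_t)=-\Pi\widehat m_t-\Pi\big(\nabla B(q_{t+1})-\nabla B(q_t)\big).$$

The gradient $\nabla B$ is $\mathsf C$-Lipschitz on $\mathcal S$. So in every round with $n_t>n_*$,

$$x_{t+1}-x_t=-\frac{\xi_t+\Pi m_t}{2bn_t}+e_t,\qquad\|e_t\|\le\frac{\mathsf C}{n_t}\Big(\frac1{n_t}+J_t\Big).\tag{5}$$

Define the martingale $Z_t=-\sum_{s<t}\xi_s/(2bn_s)$, and let $y_t=x_t-Z_t$. The Azuma–Hoeffding inequality, applied to each coordinate, gives

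$$\mathbb E\|Z_t\|^4+\mathbb E\|Z_{t+1}\|^4\le\mathsf C/n_t^2.\tag{6}$$

**Step 2: Expanding the stability term.** Since $\mathrm{Stab}_t\le\|\Pi\widehat\ell_t\|^2/(4bn_t)$,

$$\mathbb E\,\mathrm{Stab}_t\le\frac{\mathbb E\|\xi_t\|^2}{4bn_t}+\frac{\|m_t\|^2}{2bn_t}+\frac{4b\,\mathbb E\|y_t\|^2}{n_*}+\frac{\mathsf C}{n_t^2}.$$

The second term is at most $\frac b{32K}\|m_t\|^2(1-J_t)+\mathsf CJ_t/n_*$. We also expand the negative term of $X_t$:

$$-b\|x_t\|^2=-b\|Z_t\|^2-2b\langle Z_t,y_t\rangle-b\|y_t\|^2.$$

**Step 3: Cancelling the harmonic series.** Martingale increments are orthogonal, and $\xi_t$ appears in $n_t-n_*-1$ of the vectors $Z_s$ with $s\le T-n_*$. Also $\mathbb E_t\|\xi_t\|^2\le18K^2bM+\mathsf CJ_t$. Hence

$$\sum\Big[\frac{\mathbb E\|\xi_t\|^2}{4bn_t}-b\,\mathbb E\|Z_t\|^2\Big]=\sum\frac{(n_*+1)\,\mathbb E\|\xi_t\|^2}{4bn_t^2}\le9K^2M+\frac{\mathsf C}{n_*}\sum\mathbb EJ_t.$$

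**Step 4: Bounding the cross term.** By Eq. (5), $y_t$ is a deterministic vector plus $\sum_{s<t}e_s$. This is where obliviousness is used. The martingale property then gives

$$\mathbb E\langle Z_t,y_t\rangle=\sum_{s<t}\mathbb E\langle Z_{s+1},e_s\rangle.$$

Consequently,

$$2b\sum|\mathbb E\langle Z_t,y_t\rangle|\le\mathsf C\sum\mathbb E\Big[\|Z_{t+1}\|\Big(\frac1{n_t}+J_t\Big)\Big]\le\frac{\mathsf C}{\sqrt{n_*}}+\gamma\sum\mathbb EJ_t.$$

The last step uses Eq. (6) and the bound $aJ_t\le\gamma J_t+a^4/\gamma^3$ for $a\ge0$.

**Step 5: Combining the bounds.** For $n_*$ large enough, Steps 2–4 give

$$\Sigma\le9K^2M+\frac{\mathsf C}{\sqrt{n_*}}+\sum\mathbb E\Big[4\gamma J_t-\frac b2\|y_t\|^2\Big].$$

In a far round, $\|y_t\|$ or $\|Z_t\|$ exceeds $\frac1{8K}$. Hence $J_t\le64K^2\|y_t\|^2+(8K)^4\|Z_t\|^4$. Since $256K^2\gamma=b/2$, Eq. (6) bounds the last sum by $\mathsf C/n_*$. Thus $\Sigma\le9K^2M+1$. ∎

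## C Omitted Details in Section 4

### C.1 The Hard Distributions

Take a signal $s\in[0,1]$ with $\beta(1+s)\le1$, and an offset $\tau\in(-1,1)$. Put

$$y^+=(1-|\tau|^p)M,\qquad y^-=-(1+s)^{-1/p}y^+.$$

- A **bad** action has loss $y^+$ with probability $\beta$, and loss $\tau$ otherwise. Its contamination is the point $y^-$.
- A **good** action has loss $y^-$ with probability $\beta(1+s)$, and loss $\tau$ otherwise. Its contamination is the point $y^+$.

Both $p$-th moments are at most $|\tau|^p+(1-|\tau|^p)^p\le1$. On the points $(y^-,\tau,y^+)$, the feedback has probabilities

$$(\alpha,\ 1-2\alpha,\ \alpha)\ \text{ if bad},\qquad(\alpha+\alpha s,\ 1-2\alpha-\alpha s,\ \alpha)\ \text{ if good}.\tag{7}$$

The bad mean is $\mu^+=(1-\beta)\tau+(1-|\tau|^p)b$. The good mean is $\mu^+-\Delta$, where

$$\Delta=(1-|\tau|^p)(2b+\eta)+\beta s\tau,\qquad\eta=b\big((1+s)^{1/p'}-1\big)\in\Big[\frac{bs}{2p'},\,bs\Big].\tag{8}$$

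Let a uniformly random action $I$ be good and all others bad. With $s=\tau=0$, the feedback is independent of $I$ and $\Delta=2b$. So $\mathbb E[R_T(I)]=\rho T$, which proves $\mathcal E_T^{\rm ob}\ge0$.

For the rest of the appendix, let $\kappa=10^{-5}/p'$, and choose $\alpha_v$ so that $\alpha\le\alpha_v$ implies $b\le\kappa^2$. Note that $\alpha\le\beta\le b$.

### C.2 Proof of Theorem 2(a)

Fix deterministic signals $s_t\in[0,1]$, to be chosen in Step 4. Let $q_t$ now denote the posterior of $I$ before round $t$. Put $x_t=q_t-\pi$ and $W_t=\mathbb E\|x_t\|^2$.

In round $t$, action $j$ receives the signal $s_{t,j}=s_t\mathbb I\{q_{t,j}\le2/K\}$ and an offset $\tau_{t,j}$ determined by $q_t$. These parameters depend on the history but not on $I$. Each value of $I$ thus defines an adaptive adversary, and it suffices to bound $\mathbb E[R_T(I)]$ from below.

**Step 1: Equalizing the posterior means.** We drop the index $t$ on quantities attached to an action. We choose $\tau_j$ so that $\mu_j^+-q_j\Delta_j=b-2b/K$. By Eq. (8), this equation reads

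$$(1-\beta-\beta s_jq_j)\tau_j-\big(b-q_j(2b+\eta_j)\big)|\tau_j|^p=2bx_j+q_j\eta_j.$$

The first coefficient is at least $0.9$, and the second has absolute value at most $0.1$. By the intermediate value theorem, there is a solution with

$$|\tau_j|\le2|2bx_j+q_j\eta_j|\le4b|x_j|+2bs_j\le6b.$$

In particular, the three support points are distinct. Also $|\tau_j|^p\le32b^p|x_j|^p+4bs_j$. Since $18b\le\frac1{4p'}$, Eq. (8) gives

$$\Delta_j\ge2b+\frac{bs_j}{4p'}-96b^{1+p}|x_j|^p.\tag{9}$$

**Step 2: The regret of one round.** Given the history, $a_t$ is independent of $I$, and all actions have the same posterior mean. Given also $I=j$, the mean of action $j$ lies $(1-q_j)\Delta_j$ below that common value. Hence

$$\mathbb E_t[\mu_{t,a_t}-\mu_{t,I}]=\sum_jq_j(1-q_j)\Delta_j.$$

We use three elementary estimates:

$$\sum_jq_j(1-q_j)=1-\frac1K-\|x\|^2,\qquad\sum_{j:\,q_j>2/K}q_j\le2K\|x\|^2,\qquad\sum_jq_j|x_j|^p\le\Big(\frac{\|x\|^2}K\Big)^{p/2}+\|x\|^2.$$

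The second holds because $q_j>2/K$ implies $q_j\le2x_j\le2Kx_j^2$. The third follows from $q_j\le1/K+|x_j|$ and the power-mean inequality. Combining them with Eq. (9), $96b^p\le1$ and Jensen's inequality, we get

$$\mathbb E[\mu_{t,a_t}-\mu_{t,I}]-\rho\ge b\Big[\frac{s_t}{4p'}\Big(\frac12-3KW_t\Big)-3W_t-96\Big(\frac{b^2W_t}K\Big)^{p/2}\Big].\tag{10}$$

**Step 3: Movement of the posterior.** Suppose $a_t=j$. The two laws in Eq. (7) differ by $\alpha s_j$ at two points, and both laws give each of these points mass at least $\alpha$. By Bayes' rule, the expected squared change of $q_j$ is at most

$$2\alpha q_j^2s_j^2\le8\beta s_t^2/K^2.$$

The other coordinates all move in the opposite direction, by the same total amount. So the squared change of $q$ is at most twice that of $q_j$. Since $(q_t)$ is a martingale started at $\pi$,

$$W_t\le\frac{16\beta}{K^2}\sum_{t'<t}s_{t'}^2.\tag{11}$$

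**Step 4: Choosing the signals.** Let $n_0=K^3/\beta$. Set $n_1=T$ if $v=1$, and $n_1=\lfloor2n_0(K/\beta)^v\rfloor\le T$ if $v<1$. Take

$$s_t=\frac{\kappa K^2}{\beta(n_t+n_0)}\,\mathbb I\{n_t\le n_1\}.$$

If $n_t>n_1$, then $W_t=0$ and the right side of Eq. (10) vanishes. If $n_t\le n_1$, then Eq. (11) gives

$$W_t\le\overline W_t:=16\kappa s_t,\qquad K\overline W_t=\frac{16\kappa^2n_0}{n_t+n_0}\le\frac1{12}.$$

For these rounds, we claim that $(b^2\overline W_t/K)^{p/2}\le\overline W_t$. Since $b^p=\beta^v$, the claim is equivalent to

$$(\beta/K)^{2v}\le(K\overline W_t)^{1-v}.$$

This is immediate for $v=1$. For $v<1$, we use $\beta^v\le b\le\kappa^2$ to get

$$(K\overline W_t)^{1-v}\ge K\overline W_t\ge\tfrac{16}3\kappa^2(\beta/K)^v\ge(\beta/K)^{2v}.$$

The right side of Eq. (10) is therefore at least

$$b\Big(\frac{s_t}{16p'}-99\overline W_t\Big)\ge\frac{bs_t}{32p'}.$$

Summing over $t$ and using $b/\beta=M$ gives

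$$\mathbb E[R_T(I)]-\rho T\ge\frac{\kappa K^2M}{32p'}\log\frac{n_0+n_1+1}{n_0+1}.$$

If $v<1$, the logarithm is at least $v\log(K/\beta)$. If $v=1$, it is at least $\frac14\log T\ge\frac15\Lambda_T$, because $T\ge(K/\beta)^4$. ∎

### C.3 Proof of Theorem 2(b)

Let $\beta'=8^{p'}\beta\le1$ and $n=\lceil K/(4\beta')\rceil\le T$. In the first $T-n$ rounds, use the distributions of Appendix C.1 with $s=\tau=0$. These rounds contribute $\rho(T-n)$ to $\mathbb E[R_T(I)]$ and reveal nothing about $I$.

In the last $n$ rounds, all losses and contaminations are zero, except that action $I$ has loss $-(\beta')^{-1/p}$ with probability $\beta'$. This loss satisfies Assumption 1 and has mean $-8b$.

Couple the interaction with one in which the last $n$ observations are all zero. The actions in the latter are independent of $I$. So the two action sequences differ with probability at most $(n-1)\beta'/K\le1/4$. Hence $\mathbb P(a_t=I)\le1/K+1/4$ in each of the last $n$ rounds.

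Each such round therefore costs at least $8b(3/4-1/K)\ge\rho+b$. We conclude that

$$\mathcal E_T^{\rm ob}\ge nb\ge\frac{KM}{4\cdot8^{p'}}.\qquad∎$$

### C.4 Proof of Theorem 2(c)

In every round, take $\tau=0$ and $s^2=K\log(1/\zeta)/(4\beta T)\le1$. Let $\mathbb P_i$ denote the stochastic instance in which only action $i$ is good. Let $\mathbb P_0$ denote the instance in which all actions are bad.

Let $A_i$ be the event that action $i$ is played at most $T/K$ times. Some $A_i$ always occurs, so we can fix $i$ with $\mathbb P_0(A_i)\ge1/K$.

Generate the observations of each action in advance. The event $A_i$ depends on those of action $i$ only through the first $\lfloor T/K\rfloor$. By Eq. (7), the $\chi^2$-divergence of the bad feedback law from the good one is at most $2\alpha s^2$. The Cauchy–Schwarz inequality then gives

$$K^{-2}\le\mathbb P_0(A_i)^2\le\mathbb P_i(A_i)\,(1+2\alpha s^2)^{T/K}\le\mathbb P_i(A_i)\,\zeta^{-1/2}.$$

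Since $\zeta\le K^{-4}$, it follows that $\mathbb P_i(A_i)\ge\zeta$. On $A_i$, Eq. (8) gives

$$R_T\ge\Big(2b+\frac{bs}{2p'}\Big)\Big(1-\frac1K\Big)T\ge\rho T+\frac1{8p'}\sqrt{bMKT\log(1/\zeta)}.\qquad∎$$
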